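# Updating versus recomputing Katz centrality: tight bounds on the number of edges read

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many adjacency probes are needed in the worst case to approximate the Katz vector of a simple graph after a set of nodes or edges is removed. The graph has $n$ nodes and at most $m$ edges, where $m/n$ exceeds a large constant, and the damping parameter satisfies $\alpha\rho(A)\le 1-1/\kappa$ with $\kappa\ge2$. The Euclidean error $\varepsilon$ is measured relative to the old Katz vector and is below a small constant. Randomized methods need $\Theta(\min\{m,\,n\sqrt\kappa/\varepsilon+n/\varepsilon^2\})$ probes if they know the old vector, and $\Theta(\min\{m,\,n\kappa/\varepsilon+n/\varepsilon^2\})$ if they do not. Deterministic methods need $\Theta(m)$ in both cases. For suitable $n$ and $m$, the first bound is already attained by removing one node or, if $\kappa\varepsilon^2$ is large, one edge. The optimal updating method samples walks once and then serves any sequence of removals chosen independently of the sample.

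## 1 Motivation

Katz centrality [2] scores each node of a network by a weighted count of the walks that leave it. When nodes or edges fail, some walks disappear and the scores have to be revised. Since the old scores are available, one expects updating them to be cheaper than computing new ones.

Arrigo, Bertaccini and Filippo [1] express the change in the scores through the walks that are lost. Truncating their formulas after $L$ steps gives deterministic updates that cost $O(Lm)$ operations per removal on a graph with $m$ edges. Other updating schemes use iterative refinement [3] or stored walk counts [4], and a fresh computation takes time nearly linear in $m$ [5]. Two questions remain. Is the factor $m$ necessary? How much does knowing the old scores save?

In this paper we answer both questions in terms of the number of adjacency entries that a method reads. On well-conditioned problems the old scores save at most a constant factor in the worst case. On dense, ill-conditioned problems they save the square root of the condition number, but only for randomized methods.

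We know of no earlier lower bound for the Katz updating problem. The closest results concern other tasks: maintaining PageRank explicitly [7], estimating one entry of the solution of a linear system [8], and estimating PageRank in absolute $\ell_p$ norms at fixed damping [9]. For two graph sparsification problems, Jin et al. [10] prove a randomized lower bound of nearly $n/\varepsilon^2$ probes and a deterministic one of order $n^2$. Our methods also draw on several known techniques, which are credited where they appear.

### 1.1 Background and notation

Let $G$ be a simple graph on $n$ nodes, not necessarily connected, with adjacency matrix $A$ and degrees $d_i$. We write $\mathbf 1$ for the vector of ones, $\mathbf e_i$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean and spectral norms. For $\alpha>0$ with $\alpha\rho(A)<1$, the *Katz vector* and the *total communicability* are
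$$\mathbf x=(I-\alpha A)^{-1}\mathbf 1,\qquad TC=\mathbf 1^T\mathbf x/n .$$
Thus $x_i$ is the sum of $\alpha^{|W|}$ over all walks $W$ that start at $i$, where $|W|$ is the length of $W$.

Let $\mathcal S$ be a set of nodes or of edges. Following [1], removing a node means removing its edges. We write $A_{\mathcal S}$, $\mathbf x^{\mathcal S}$ and $TC^{\mathcal S}$ for the quantities after the removal. Entrywise, $\mathbf x^{\mathcal S}\le\mathbf x$.

An instance $(G,\alpha,\mathcal S)$ is *$\kappa$-admissible* if $\alpha\rho(A)\le1-1/\kappa$. In that case
$$\|(I-\alpha A_{\mathcal S})^{-1}\|\le\kappa,\qquad \|\mathbf x\|\le\kappa\sqrt n,\qquad TC\le\kappa .$$
The least admissible $\kappa$ is within a factor of two of the condition number of $I-\alpha A$. We will check admissibility with the Collatz–Wielandt inequality: if $\mathbf v>0$ and $\alpha A\mathbf v\le\lambda\mathbf v$ entrywise, then $\alpha\rho(A)\le\lambda$.

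### 1.2 Problem setting and outline

The graph is stored in adjacency lists of arbitrary order. A *probe* either reads a chosen entry of a chosen list or tests whether two nodes are adjacent.

A *recomputing method* is told $n,\alpha,\kappa,\varepsilon,\mathcal S$ and all degrees in $G$. An *updating method* is also told $\mathbf x$ exactly. Both may probe $G$ adaptively. With probability at least $2/3$, they must return a vector $\widehat{\mathbf x}$ such that
$$\|\widehat{\mathbf x}-\mathbf x^{\mathcal S}\|\le\varepsilon\|\mathbf x\|. \tag{1.1}$$
The stopping rules in [1] use the same normalization by $\|\mathbf x\|$.

Let $Q_{\rm upd}$ and $Q_{\rm rec}$ be the least worst-case numbers of probes for the two kinds of method, over $\kappa$-admissible instances with $n$ nodes and at most $m$ edges. All implied constants in this paper are absolute.

**Theorem 1.1.** *There are constants $C_0,\varepsilon_0>0$ such that, for $\kappa\ge2$, $0<\varepsilon\le\varepsilon_0$ and $C_0n\le m\le n^2$,*
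$$Q_{\rm upd}=\Theta\Big(\min\Big\{m,\ \frac{n\sqrt\kappa}{\varepsilon}+\frac n{\varepsilon^2}\Big\}\Big),\qquad Q_{\rm rec}=\Theta\Big(\min\Big\{m,\ \frac{n\kappa}{\varepsilon}+\frac n{\varepsilon^2}\Big\}\Big).$$
*For deterministic methods both quantities are $\Theta(m)$.*

The two costs have the same order when $\kappa\le1/\varepsilon$. They differ by a factor $\Theta(\sqrt\kappa)$ when $\kappa\ge\varepsilon^{-2}$ and $m\ge n\kappa/\varepsilon$.

The lower bounds for updating in Theorem 1.1 remove many nodes. At particular sizes, one removal is enough.

**Theorem 1.2.** *Let $0<\varepsilon\le\varepsilon_0$. In each of the following cases there is a family of instances with $m=\Theta(n^{3/2})$ edges on which every updating method needs $\Omega(m)$ probes in the worst case.*

*(a) The instances are $2$-admissible, $n=\Theta(\varepsilon^{-4})$, and $\mathcal S$ is one node.*

*(b) For any given $\kappa\ge C_0\varepsilon^{-2}$, the instances are $\kappa$-admissible, $n=\Theta(\kappa\varepsilon^{-2})$, and $\mathcal S$ is one edge. The same holds with $\mathcal S$ one node.*

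In both cases $m$ has the order of the upper bound on $Q_{\rm upd}$. On these families no method improves the bound $O(Lm)$ of [1] by more than a factor $O(L)$.

Sections 2 and 3 give the upper bounds. Section 4 introduces the graphs used for the lower bounds, which are proved in Section 5 for updating and in Section 6 for recomputing. Section 7 lists open questions.

## 2 Updating Katz centrality by sampling walks

Call a walk *lost* if it uses a removed edge. By [1, Theorem 4.1], $x_i-x_i^{\mathcal S}$ is the total weight of the lost walks that start at $i$. We estimate this weight from a sample.

Sampling the terms of a Neumann series goes back to von Neumann and Ulam [11]; see [12] for applications to centrality. Stored random walks are used to update PageRank in [6, 7]. Here the old Katz vector allows us to sample each walk in exact proportion to its weight, while reading only part of the graph.

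### 2.1 Estimating the loss of walks

Consider the Markov chain that, at node $i$, stops with probability $1/x_i$ and moves to the neighbour $j$ with probability $\alpha x_j/x_i$. These probabilities sum to one because $\mathbf x=\mathbf 1+\alpha A\mathbf x$. The chain is the Doob transform of $\alpha A$ by $\mathbf x$. Put
$$\beta=\frac{\alpha\|\mathbf x\|_1}{\varepsilon^2\|\mathbf x\|^2}.$$
From each node $j$, independently, start a Poisson number of independent trajectories, with mean $\beta x_j$. Let $N_W$ be the number of trajectories equal to the walk $W$.

**Lemma 2.1.** *The $N_W$ are independent Poisson variables with means $\beta\alpha^{|W|}$. The expected total number of visits to node $i$ is $\beta x_i^2$.*

*Proof.* The probability that a trajectory from $i_0$ equals $W=(i_0,\dots,i_r)$ telescopes to $\alpha^r/x_{i_0}$. These probabilities sum to one, and Poisson splitting gives the first claim. A walk with a marked visit to $i$ consists of a walk that ends at $i$ and a walk that starts at $i$. Each of these two families has total weight $x_i$. ∎

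An *extension* of $W=(i_0,\dots,i_r)$ is a walk $(i,W)=(i,i_0,\dots,i_r)$ with $i$ adjacent to $i_0$. Our estimate is
$$\widehat x^{\mathcal S}_i=x_i-\frac\alpha\beta\sum_{W:\ (i,W)\text{ is a lost walk}}N_W. \tag{2.1}$$
One trajectory therefore contributes to the estimates at all neighbours of its starting node.

**Proposition 2.1.** *If $\mathcal S$ is chosen independently of the sample, then (2.1) is unbiased and*
$$\mathbb E\|\widehat{\mathbf x}^{\mathcal S}-\mathbf x^{\mathcal S}\|^2=\varepsilon^2\|\mathbf x\|^2\,\frac{TC-TC^{\mathcal S}}{TC}.$$
*If $\mathcal S_1\subset\mathcal S_2\subset\cdots$ is chosen independently of the sample, then*
$$\mathbb E\max_t\|\widehat{\mathbf x}^{\mathcal S_t}-\mathbf x^{\mathcal S_t}\|^2\le4\varepsilon^2\|\mathbf x\|^2 .$$

*Proof.* Every walk of positive length extends exactly one walk. By Lemma 2.1, the sum in (2.1) is therefore Poisson with mean $(\beta/\alpha)(x_i-x_i^{\mathcal S})$. Hence $\widehat x_i^{\mathcal S}$ has mean $x_i^{\mathcal S}$ and variance $(\alpha/\beta)(x_i-x_i^{\mathcal S})$. Summing over $i$ gives the identity.

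Along a nested sequence, disjoint sets of walks are lost at different times. The error at node $i$ thus has independent increments of mean zero. By Doob's $L^2$ inequality, the expectation of its maximal square is at most $4(\alpha/\beta)x_i$. Summing over $i$ gives the second claim. ∎

### 2.2 Computational cost

Reading the list of every visited node would be too expensive. Algorithm 1 reads the lists of the most central nodes and finds other neighbours by rejection sampling.

> **Algorithm 1. Sampling walks for all later removals.**
>
> 1. Set $\tau=(\alpha\beta)^{-1/2}$ and call $j$ *heavy* if $x_j>\tau$. Read the lists of the heavy nodes. This also reveals the heavy neighbours of every node.
> 2. Generate the trajectories. At a heavy node, use its known list. At any other node $i$, choose among the following actions with probabilities proportional to their weights:
>    - with weight $1$, stop;
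>    - with weight $\alpha x_j$, move to the heavy neighbour $j$;
>    - with weight $\alpha\tau d_i$, probe a uniformly random neighbour $j$ and, if $j$ is not heavy, move to it with probability $x_j/\tau$.
>
>    Repeat the choice until the trajectory stops or moves.
> 3. Read the list of the starting node of each trajectory.

After these steps, (2.1) can be evaluated for any $\mathcal S$ without further probes.

**Proposition 2.2.** *Whenever $\alpha\rho(A)<1$, Algorithm 1 generates the sample of Lemma 2.1. Its expected number of probes is at most*
$$n\big(2\sqrt{TC}/\varepsilon+\varepsilon^{-2}\big).$$

*Proof.* In one round of step 2, stopping has weight $1$ and moving to any given neighbour $j$ has weight $\alpha x_j$. The chain is therefore simulated correctly. The outcomes that end a visit have total weight $x_i$, so a visit costs at most $\alpha\tau d_i/x_i$ probes in expectation.

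We have $\alpha\sum_jd_jx_j=\mathbf 1^T\alpha A\mathbf x\le\|\mathbf x\|_1$. Using Lemma 2.1, the expected costs of the three steps are at most
$$\sum_{x_j>\tau}d_j\le\frac{\|\mathbf x\|_1}{\alpha\tau},\qquad \sum_i\beta x_i^2\,\frac{\alpha\tau d_i}{x_i}\le\beta\tau\|\mathbf x\|_1,\qquad \sum_j\beta x_jd_j\le\frac\beta\alpha\|\mathbf x\|_1 .$$
The first two bounds both equal $\|\mathbf x\|_1\sqrt{\beta/\alpha}$. By Cauchy–Schwarz, $\|\mathbf x\|^2\ge TC\,\|\mathbf x\|_1$, and so $\beta/\alpha\le1/(\varepsilon^2TC)$. The claim follows from $\|\mathbf x\|_1=n\,TC$. ∎

**Remark 2.1.** When this bound is below the number $m$ of edges, it also controls the running time. Indeed, $\rho(A)\ge2m/n$ then gives $\alpha\le\varepsilon/\sqrt{TC}$, so the expected number of visits is
$$\beta\|\mathbf x\|^2=\alpha n\,TC/\varepsilon^2\le n\sqrt{TC}/\varepsilon .$$
Index the trajectories and their extensions by the nodes and edges they use, and note that each extension is lost at most once. With unit-cost arithmetic, alias tables and hashing, a whole sequence of $s$ removals takes expected time $O(n+s+n\sqrt{TC}/\varepsilon+n/\varepsilon^2)$.

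## 3 Recomputing Katz centrality from scratch

Without $\mathbf x$ the chain above is unavailable. We use Richardson iteration with sampled matrix–vector products and averaged iterates. Sampled products of this kind appear in [13], and averaged randomized iterations in [14, 15]. Treating the nodes of large degree exactly gives the optimal dependence on $\kappa$.

**Proposition 3.1.** *On $\kappa$-admissible instances, and for $0<\varepsilon\le1$, a recomputing method achieves $\mathbb E\|\widehat{\mathbf x}-\mathbf x^{\mathcal S}\|^2\le\varepsilon^2\|\mathbf x^{\mathcal S}\|^2$ with $O(n\kappa/\varepsilon+n/\varepsilon^2)$ probes in expectation.*

*Proof.* Put $B=\alpha A_{\mathcal S}$, $M=(I-B)^{-1}$, $\mathbf y=M\mathbf 1=\mathbf x^{\mathcal S}$ and $T=\lceil6\kappa/\varepsilon+4/\varepsilon^2\rceil$. Call $j$ *small* if $\alpha^2d_j\le1/T$, and read the lists of all other nodes.

For $t=0,\dots,T-1$, form independent unbiased estimates $B_t$ of $B$ as follows. Probe each entry of the list of each small node $j$ independently with probability $p_j=4\alpha^2d_j\le1$. For small $i$ and $j$, set $(B_t)_{ij}=B_{ij}/p_j$ if $i$ was found in the list of $j$, and zero otherwise. All other entries of $B$ are known and are copied. Since $\sum_j\alpha^2d_j^2=\|\alpha A\mathbf 1\|^2\le n$, the initial reading costs at most $Tn$ probes and the sampling at most $4Tn$ in expectation.

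Let $\mathbf y_0=\mathbf 0$ and $\mathbf y_{t+1}=\mathbf 1+B_t\mathbf y_t$, and return $\widehat{\mathbf x}=T^{-1}\sum_{t<T}\mathbf y_t$. The vectors $\boldsymbol\zeta_t=(B_t-B)\mathbf y_t$ are martingale differences. By independence of the entries of $B_t$, every fixed matrix $F$ satisfies
$$\mathbb E\|F\boldsymbol\zeta_t\|^2\le\tfrac14\,\mathbb E\|\mathbf y_t\|^2\max_{i\text{ small}}\|F\mathbf e_i\|^2. \tag{3.1}$$
For small $i$ we have $\|B\mathbf e_i\|^2\le1/T$. Together with $\|B\|\le1-1/\kappa$ and $M=I+MB$, this gives
$$\sum_{r\ge0}\max_{i\text{ small}}\|B^r\mathbf e_i\|^2\le1+\frac\kappa T\le2,\qquad \max_{i\text{ small}}\|M\mathbf e_i\|\le1+\frac\kappa{\sqrt T}.$$
Now $\mathbf y_t=\sum_{s<t}B^s\mathbf 1+\sum_{s<t}B^{t-1-s}\boldsymbol\zeta_s$, where the first sum lies between $\mathbf 0$ and $\mathbf y$. Orthogonality and (3.1) yield
$$\mathbb E\|\mathbf y_t\|^2\le\|\mathbf y\|^2+\tfrac12\max_{s<t}\mathbb E\|\mathbf y_s\|^2 ,$$
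so $\mathbb E\|\mathbf y_t\|^2\le2\|\mathbf y\|^2$ by induction.

Summing the recurrence gives $\widehat{\mathbf x}-\mathbf y=T^{-1}M\big(\sum_{t<T}\boldsymbol\zeta_t-\mathbf y_T\big)$. By (3.1) with $F=M$, the root mean square error is at most
$$\Big(\frac{1+\kappa/\sqrt T}{\sqrt{2T}}+\frac{\sqrt2\,\kappa}{T}\Big)\|\mathbf y\|\le\Big(\frac1{\sqrt T}+\frac{3\kappa}T\Big)\|\mathbf y\|\le\varepsilon\|\mathbf y\|. \qquad ∎$$

Run either method with tolerance $\varepsilon/3$, and abort it if it exceeds nine times the bound on its expected number of probes. By Markov's inequality, (1.1) then holds with probability at least $7/9$. Since $TC\le\kappa$, and since $2m$ probes reveal the whole graph, the upper bounds in Theorem 1.1 follow.

## 4 Hiding edges from the Katz vector

### 4.1 Switches and blocks

Take disjoint sets $V_1,V_2$ of $d$ *base nodes* each, and replace every base node $u$ by two nodes $u^+$ and $u^-$. For $u\in V_1$ and $v\in V_2$, a bit $s_{uv}=s_{vu}$ selects two edges:
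$$u^+v^+\ \text{and}\ u^-v^-\quad\text{if }s_{uv}=0,\qquad\quad u^+v^-\ \text{and}\ u^-v^+\quad\text{if }s_{uv}=1 .$$
We call the resulting $d$-regular graph a *block*. It is a 2-lift of $K_{d,d}$; see [16]. Encoding bits in such switches is a standard device for query lower bounds; see, e.g., [17]. We write $k_u=\sum_vs_{uv}$, and $k$ for the number of ones in the block, so that $\sum_uk_u=2k$.

Each switch occupies fixed positions in the adjacency lists. Our graphs consist of blocks together with fixed additional nodes and edges, and so they have three properties.

- The degrees do not depend on the bits.
- Each probe can be answered by reading at most one bit.
- If $v_{u^+}=v_{u^-}$ for all base nodes $u$, then $A\mathbf v$ does not depend on the bits. A Katz vector with this symmetry is therefore the same for all choices of bits.

### 4.2 Counting hidden bits

Each randomized lower bound recovers counts of bits from $\widehat{\mathbf x}$. The next lemma shows that such counts are expensive. Put $\delta=1/50$.

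**Lemma 4.1.** *Let $q\le1/2$ and $Nq\ge\delta^{-2}$. Consider $J$ independent groups, each distributed as $N$ independent Bernoulli$(q)$ bits conditioned on an event of probability at least $1/2$. A randomized procedure reads at most $JN/8$ bits and estimates the number of ones in every group. The probability that at least $3J/4$ of its estimates have error at most $\delta\sqrt{Nq}$ is less than $1/2$.*

*Proof.* Call a group *lucky* if at most $N/2$ of its bits are read and its estimate has the stated accuracy. Consider one group, and fix all other groups and the random choices of the procedure.

Suppose first that this group is unconditioned. Given the answers received, its unread bits are independent Bernoulli$(q)$ variables. If there are at least $N/2$ of them, their sum has standard deviation $\sigma\ge\sqrt{Nq}/2$. A binomial variable takes no value with probability above $1/\sigma$, and the permitted interval contains at most $3\delta\sqrt{Nq}$ integers. The group is thus lucky with probability at most $6\delta$. Conditioning raises this to at most $12\delta$.

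Fewer than $J/4$ groups have more than $N/2$ bits read. The event in the statement therefore requires at least $J/2$ lucky groups. By Markov's inequality its probability is at most $24\delta<1/2$. ∎

To reach a prescribed number $n$ of nodes, we take as many independent copies of a construction as fit, and add isolated nodes. The copies then cover at least half of the nodes.

We also use the following *averaging bound*, a consequence of Markov's inequality. Suppose that (1.1) holds and $\|\mathbf x\|=O(K\sqrt n)$. Among any $\Omega(n/r)$ disjoint sets of $r$ nodes, all but an eighth have root mean square error $O(\varepsilon K)$.

From now on, $c$ is a sufficiently small constant and $C$ a sufficiently large one. In the propositions below and their proofs, the implied constants do not depend on $c$ or $C$.

### 4.3 Blocks joined to hubs

Let $H$ consist of $b$ blocks and $h$ *hubs*, each hub adjacent to all nodes $u^+$. Put
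$$\nu=2db,\qquad a=10^{-3},\qquad \alpha=a/d,\qquad\gamma=\alpha^2h\nu .$$
Let $Z$ be the symmetric $\nu\times\nu$ matrix with $Z_{uv}=1-2s_{uv}$ for each switch, and zeros elsewhere. The spectral norm and the absolute row sums of $\alpha Z$ are at most $a$. Define
$$\varphi=\frac{\mathbf 1^T(I-\alpha Z)^{-1}\mathbf 1}{\nu},\qquad g=1-\frac\gamma2\Big(\frac1{1-a}+\varphi\Big).$$

**Lemma 4.2.** *If $g>0$, then $H$ has a Katz vector $\mathbf y$. With $t=\alpha h\,y_{\rm hub}$, it is given by*
$$y_{\rm hub}=\frac1g\Big(1+\frac{\alpha\nu}{1-a}\Big),\qquad \mathbf y^++\mathbf y^-=\frac{2+t}{1-a}\,\mathbf 1,\qquad \mathbf y^+-\mathbf y^-=t\,(I-\alpha Z)^{-1}\mathbf 1 .$$
*Moreover, $H$ is $(\max_iy_i)$-admissible.*

*Proof.* The last two formulas solve the sums and the differences of the Katz equations at $u^+$ and $u^-$. Substituting them into $y_{\rm hub}=1+\alpha\mathbf 1^T\mathbf y^+$ gives the first. The solution is positive because $\|(I-\alpha Z)^{-1}\mathbf 1\|_\infty\le1/(1-a)$. Since $\alpha A\mathbf y=\mathbf y-\mathbf 1$, the Collatz–Wielandt inequality completes the proof. ∎

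## 5 Bounds on the cost of updating

### 5.1 Removing nodes

We begin with deterministic methods.

**Proposition 5.1.** *Let $n\ge4d$ and $\varepsilon<1/16$. Every deterministic updating method needs $\Omega(nd)$ probes on some $2$-admissible instance with $n$ nodes and $\Theta(nd)$ edges.*

*Proof.* Take disjoint blocks and $\alpha=1/(2d)$, and remove all nodes $u^-$. Every block node has old score $2$. Suppose that the method reads at most half of the bits when all of them are zero. Setting the unread bits to one does not change its output.

In the first graph, the new score of each $u^+$ is $2$. In the second, these nodes have average remaining degree at most $d/2$, so their average new score is at most $1+2\alpha\cdot d/2=3/2$. There are at least $n/4$ such nodes. The two answers are thus at distance at least $\sqrt n/4\ge\|\mathbf x\|/8$, and the output cannot satisfy (1.1) for both. ∎

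The next result gives the term $n/\varepsilon^2$. Each node hides its own count of bits.

**Proposition 5.2.** *Let $d\ge C$, $\varepsilon\le c/\sqrt d$ and $n\ge Cd$. Every updating method needs $\Omega(nd)$ probes on some $2$-admissible instance with $n$ nodes and $\Theta(nd)$ edges. For some $n=\Theta(d^2)$, this holds with $\mathcal S$ a single node.*

*Proof.* Take $H$ with $bh=10^5d$, so that $\gamma=1/5$. For the first claim use $b=1$ and disjoint copies. For the second use $h=1$ and one copy. In each copy add $h$ further hubs, adjacent to all nodes $u^-$, and let $\mathcal S$ consist of the added hubs.

We have $\alpha\rho(A)\le a+\sqrt\gamma<1/2$. The old Katz vector is symmetric in the signs when all bits are zero, so it does not depend on the bits. After the removal, each copy has the scores of Lemma 4.2. Here $3/4\le g\le1$, and hence $1/5\le t=O(1)$.

Choose the bits independently and fairly. Define
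$$r_u=\frac1\alpha\left(\frac{y_u^+-y_u^-}{(1-a)(y_u^++y_u^-)-2}-1\right). \tag{5.1}$$
By Lemma 4.2, $\mathbf r=(I-\alpha Z)^{-1}Z\mathbf 1$. It follows that
$$\|\mathbf r-Z\mathbf 1\|\le\frac a{1-a}\|Z\mathbf 1\|,\qquad\text{where }(Z\mathbf 1)_u=d-2k_u .$$
Each $(d-2k_u)^2$ has expectation $d$. With probability at least $9/10$, the average of these squares over all base nodes of all copies is at most $10d$. In that event, the average of $(r_u-d+2k_u)^2$ over the nodes $u$ in the sets $V_1$ is at most $21a^2d<\delta^2d/8$. All but an eighth of these nodes then satisfy $|r_u-d+2k_u|\le\delta\sqrt d$.

Suppose also that (1.1) holds. By the averaging bound, the errors at $u^\pm$ are $O(\varepsilon)$ for all but an eighth of the same nodes. The denominator in (5.1) equals $t$. Using $\widehat{\mathbf x}$ in (5.1) therefore changes $r_u$ by $O(\varepsilon d)=O(c\sqrt d)$.

Thus, with probability at least $2/3-1/10>1/2$, we obtain $k_u$ within $\delta\sqrt{d/2}$ for three quarters of these nodes. Apply Lemma 4.1 with $N=d$, $q=1/2$ and one group for each of them. There are $\Theta(nd)$ bits in total. ∎

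For the term $n\sqrt\kappa/\varepsilon$, a whole block hides one count. Let
$$C\sqrt K\le d\le K/C,\qquad \varepsilon\le\frac{c\sqrt K}{d},\qquad \alpha=\frac{1-1/K}{2d-1}. \tag{5.2}$$
Then $d$ and $K$ are large, $\varepsilon$ is small, and $1/3\le\alpha d\le2/3$.

Choose the bits of each block with $q=1/K$, and write $\mathbf k=(k_u)$. Since $\mathbb E\|\mathbf k\|^2\le2d^2q(1+dq)\le4d^2/K$, the event
$$\|\mathbf k\|^2\le8d^2/K \tag{5.3}$$
has probability at least $1/2$. We condition every block on it. Note that it implies $2k=\|\mathbf k\|_1\le8d^2/K$.

Make each of $V_1^+$ and $V_2^+$ a clique. The nodes $u^+$ then form a clique on $2d$ nodes in which a few edges have been diverted. Let $y_u$ be the new score of $u^+$. Let $p_u$ be the new score of $u^-$, or zero if $u^-$ is removed. The Katz equation at $u^+$ reads
$$(1+\alpha)y_u=1+\alpha\sum_vy_v-\alpha\sum_{v:\,s_{uv}=1}(y_v-p_v). \tag{5.4}$$
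The next lemma recovers $k$ from the mean $\bar y$ of the $y_u$.

**Lemma 5.1.** *Assume (5.2)–(5.4) and $0\le y_u,p_u\le K$. Suppose that $\|\mathbf p-p\mathbf 1\|\le3\alpha K\|\mathbf k\|$ for some number $0\le p\le K/8$. Then estimates of $\bar y$ and $p$ with error $O(\varepsilon K)$ determine $k$ within $\delta d/\sqrt K$.*

*Proof.* By (5.4), $\mathbf y$ differs from a constant vector by at most $\alpha Kk_u$ in entry $u$. Hence $\|\mathbf y-\bar y\mathbf 1\|\le\alpha K\|\mathbf k\|$. By Cauchy–Schwarz and (5.3),
$$\sum_vk_v(y_v-p_v)=2k(\bar y-p)+\eta,\qquad|\eta|\le4\alpha K\|\mathbf k\|^2\le32\alpha d^2 .$$
Summing (5.4) over the $2d$ base nodes now gives
$$1-\frac{\bar y}K=\frac{\alpha k}{d}(\bar y-p)+\frac{\alpha\eta}{2d}.$$
Here $\alpha k/d\le8/(3K)$, and the last term has modulus at most $16/d$. Therefore $\bar y\ge\frac3{11}(1-16/d)K\ge K/4$, and so $\bar y-p\ge K/8$. Solving for $k$,
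$$\left|k-\frac{d\,(1-\bar y/K)}{\alpha(\bar y-p)}\right|=\frac{|\eta|}{2(\bar y-p)}\le\frac{128d}{K}.$$
Within distance $K/32$ of $(\bar y,p)$, the fraction on the left has partial derivatives $O(d^2/K^2)$. Substituting the estimates gives $k$ with error
$$\frac{128d}K+O\Big(\frac{\varepsilon d^2}K\Big)\le\Big(\frac{128}{\sqrt K}+O(c)\Big)\frac d{\sqrt K}\le\frac{\delta d}{\sqrt K}. \qquad ∎$$

**Proposition 5.3.** *Assume (5.2) and $n\ge Cd$. Every updating method needs $\Omega(nd)$ probes on some $K$-admissible instance with $n$ nodes and $\Theta(nd)$ edges.*

*Proof.* Make $V_1^-$ and $V_2^-$ cliques as well, take disjoint copies, and remove all nodes $u^-$. Each copy is $(2d-1)$-regular. The instance is therefore $K$-admissible, and all old scores in the copies equal $K$.

Lemma 5.1 applies with $p_u=p=0$. Under (1.1), the averaging bound gives $\bar y$ with error $O(\varepsilon K)$ in at least three quarters of the blocks. Apply Lemma 4.1 with $N=d^2$, $q=1/K$ and one group per block. ∎

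**Remark 5.1.** In Propositions 5.1–5.3, every vector $A^r\mathbf 1$ is symmetric in the signs and independent of the bits. The lower bounds for updating in Theorem 1.1 therefore persist if the method is given all the old walk counts, such as those stored in [4].

### 5.2 Removing one edge

We now make the scores of all nodes $u^-$ depend on a single edge. Before its removal they must equal the scores of the nodes $u^+$ exactly, so that the old vector reveals nothing. After its removal they must be much smaller.

**Proposition 5.4.** *Assume (5.2), with $d$ even and $K=1+D/\ell$, where $D=(d-2)(2d-1)$ and $\ell$ is a positive integer. There are $2K$-admissible instances with $\Theta(d^2)$ nodes and $\Theta(d^3)$ edges, in which $\mathcal S$ is one edge, on which every updating method needs $\Omega(d^3)$ probes in the worst case. The same holds with $\mathcal S$ one node.*

*Proof.* Put $\mu=D+\ell+d$. The graph has two halves, each consisting of:

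- $d/2$ blocks, with cliques on $V_1^+$ and $V_2^+$ only;
- a fixed $d$-regular *filler* graph on $\mu-d^2$ nodes, which exists because $d$ is even and $\mu-d^2>d$;
- one hub, adjacent to the filler nodes and to the $d^2$ nodes $u^-$ of that half.

Join the two hubs by an edge. Let $\mathcal S$ be this edge or one of its endpoints. Since $\ell=D/(K-1)\le d$, the numbers of nodes and edges are as claimed.

*The old scores.* The choice of $K$ gives $\alpha=(d-2)/(D+\ell)$, and hence
$$\alpha\mu=d-2+\alpha d=(1-\alpha)(d-1)-1/K. \tag{5.5}$$
Assign the score $(d-1)K$ to the hubs and $K$ to all other nodes. Away from the hubs, the Katz equation is $K=1+\alpha(2d-1)K$, which holds by (5.2). At a hub it is equivalent to (5.5). These scores therefore solve the Katz system for every choice of bits.

*Admissibility.* Let $\mathbf v$ equal $(d-1)(1+1/K)$ at the hubs and $1$ elsewhere. The ratio $(\alpha A\mathbf v)_i/v_i$ is at most $1-1/K+\alpha(d-1)/K$ away from the hubs. By (5.5), it is at most $1-(1-\alpha)/(K+1)$ at the hubs. Both bounds are at most $1-1/(2K)$.

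*The new scores.* Fix one half. Let $z$ be the new score of its hub, or zero if that hub is removed, and put
$$p=\frac{1+\alpha z}{1-\alpha d}.$$
Then $0\le p\le K$, and every filler node has new score $p$. Within a block, the differences $\xi_u=p_u-p$ satisfy
$$\xi_u=\alpha\sum_{v:\,s_{uv}=0}\xi_v+\alpha\sum_{v:\,s_{uv}=1}(y_v-p),$$
where $v$ ranges over the side opposite to $u$. The first term applies to $\boldsymbol\xi$ a matrix whose $1$-norm and $2$-norm are at most $\alpha d\le2/3$. The second has modulus at most $\alpha Kk_u$. Therefore
$$\|\boldsymbol\xi\|\le3\alpha K\|\mathbf k\|,\qquad\|\boldsymbol\xi\|_1\le3\alpha K\|\mathbf k\|_1\le16d .$$
The $\mu$ neighbours of the hub within its half thus have average new score at most $p+8$. The edge between the hubs is gone, so $z\le1+\alpha\mu(p+8)$. This gives
$$(1-\alpha d-\alpha^2\mu)\,p\le1+\alpha+8\alpha^2\mu\le6 .$$
By (5.5), the coefficient of $p$ equals $1/K+\alpha(1-\alpha d)\ge\alpha/3$. Hence $p\le18/\alpha\le54d\le K/8$, and Lemma 5.1 applies to every block.

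*Recovering the counts.* We have $\|\mathbf x\|=O(Kd)=O(K\sqrt n)$. Under (1.1), the output at the hub gives $p$ with error at most $3\alpha\varepsilon\|\mathbf x\|=O(\varepsilon K)$. If the hub is removed, $p$ is known exactly. The averaging bound gives $\bar y$ with error $O(\varepsilon K)$ in at least three quarters of the $d$ blocks. Lemmas 5.1 and 4.1 show that more than $d^3/8$ probes are needed. ∎

*Proof of Theorem 1.2.* For (a), use Proposition 5.2 with $d=\lfloor c^2/\varepsilon^2\rfloor$.

For (b), let $d$ be the largest even integer not exceeding $c\sqrt\kappa/(2\varepsilon)$, and let $\ell=\lceil D/(\kappa/2-1)\rceil$. If $\varepsilon_0$ is small, then $D/\kappa$ is large, so $\kappa/4\le K\le\kappa/2$. It follows that $d\ge C\sqrt K$ and $\varepsilon\le c\sqrt K/d$. The remaining condition $d\le K/C$ follows from $\kappa\varepsilon^2\ge C_0$ when $C_0$ is large. Proposition 5.4 now applies. ∎

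## 6 Bounds on the cost of recomputing

A recomputing method must also detect small shifts of the spectral radius, because these are amplified in the Katz vector. This accounts for the additional factor $\sqrt\kappa$.

**Proposition 6.1.** *Let $C\le K\le d$, $\varepsilon\le cK/d$ and $n\ge Cd$. Every recomputing method needs $\Omega(nd)$ probes on some $CK$-admissible instance with $n$ nodes and $\Theta(nd)$ edges. This holds already for $\mathcal S=\emptyset$.*

*Proof.* Take disjoint copies of $H$ with $b=1$. In each block choose fair bits, conditioned on
$$\|Z\mathbf 1\|^2\le8d^2\qquad\text{and}\qquad|d^2-2k|\le2d .$$
By the inequalities of Markov and Chebyshev, each condition fails with probability at most $1/4$. The identity $(I-\alpha Z)^{-1}=I+\alpha Z+\alpha^2Z(I-\alpha Z)^{-1}Z$ gives
$$\varphi=1+\frac\alpha d(d^2-2k)+\eta,\qquad|\eta|\le\frac{\alpha^2\|Z\mathbf 1\|^2}{2d(1-a)}\le5a\alpha. \tag{6.1}$$
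In particular, $|\varphi-1|\le3\alpha$.

Let $g_0$ be the value of $g$ at $\varphi=1$. Since $\gamma=2a^2h/d$, adding one hub lowers $g_0$ by less than $1/d\le1/K$. We can therefore choose $h$ so that $2/K\le g_0\le3/K$. Then $1/2\le\gamma\le1$, $h=\Theta(d)$ and $1/K\le g\le4/K$. By Lemma 4.2,
$$y_{\rm hub}=\frac{1+a}{(1-a)g}=\Theta(K),$$
and all scores are $O(K)$. The instance is thus $CK$-admissible, and $\|\mathbf x\|=O(K\sqrt n)$.

Under (1.1), averaging the output over the hubs gives $y_{\rm hub}$ with error $O(\varepsilon K)$ in at least three quarters of the copies. This determines $g$, and hence $\varphi$, with error $O(\varepsilon/K)$. By (6.1), we obtain $k$ with error
$$\tfrac52ad+O(\varepsilon d^2/K)\le\big(\tfrac1{400}+O(c)\big)d\le\delta d/\sqrt2 .$$
Apply Lemma 4.1 with $N=d^2$ and $q=1/2$. ∎

*Proof of Theorem 1.1.* The upper bounds were proved in Section 3. For the lower bounds, fix $c$ and $C$ as above. Then choose a small constant $c_1$, then a large constant $C_2$, and finally $C_0$ large and $\varepsilon_0$ small.

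Every value of $d$ below is at least $C$ and at most $c_1m/n\le c_1n$. The constructions therefore fit into $n$ nodes and $m$ edges. Lower bounds for updating also apply to recomputing, since a recomputing method has less information.

The deterministic bound is Proposition 5.1 with $d=\lfloor c_1m/n\rfloor$.

For the randomized bounds, put
$$\lambda=\min\{m/n,\ \sqrt\kappa/\varepsilon\}\ \text{ for updating},\qquad \lambda=\min\{m/n,\ \kappa/\varepsilon\}\ \text{ for recomputing}.$$
If $\lambda\le C_2\varepsilon^{-2}$, the claimed bound has order $\min\{m,n\varepsilon^{-2}\}$. It follows from Proposition 5.2 with $d=\lfloor c_1\min\{m/n,\varepsilon^{-2}\}\rfloor$.

Otherwise the claimed bound has order $n\lambda$. Put $d=\lfloor c_1\lambda\rfloor$, so that $\varepsilon^2d\ge c_1C_2/2$.

- For updating, take $K=(\varepsilon d/c)^2\le\kappa$. Then $d/\sqrt K=c/\varepsilon\ge C$ and $K/d=\varepsilon^2d/c^2\ge C$, so Proposition 5.3 applies.
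- For recomputing, take $K=\varepsilon d/c$. Then $C\le K\le d$ and $CK\le\kappa$, so Proposition 6.1 applies.

In both cases $\Omega(nd)=\Omega(n\lambda)$ probes are needed. ∎

## 7 Conclusions and future work

We have determined the worst-case number of probes for updating and for recomputing Katz centrality in the range of Theorem 1.1. Knowing the old scores replaces $\kappa$ by $\sqrt\kappa$ for randomized methods and does not help deterministic ones. Even a single removal can force every method to read a constant fraction of the edges.

The constants in the lower bounds are large, and we have run no numerical experiments. The bound for sampling is below $m$ only when the average degree exceeds roughly $\sqrt{TC}/\varepsilon+\varepsilon^{-2}$. It therefore promises no gain on the sparse networks and at the small tolerances tested in [1].

Three questions remain open.

1. What is the cost of a single removal at sizes other than those in Theorem 1.2?
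2. Can the bound of Section 2 be retained when removals are chosen from the computed estimates, as in a targeted attack?
3. When the whole graph must be read, how much of the factor $L$ is unavoidable in the arithmetic cost? Counting probes cannot decide this.
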